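\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\e{\mathrm{e}}
\def\d{\mathrm{d}}

\title{Global Cooperative Source Seeking in Multimodal Fields\\ via Independent Stochastic Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies cooperative source seeking when each vehicle samples a different multimodal field and the source is a peak of all of them. The fields live in dimension $m\ge2$, have bounded first and second derivatives, decrease at infinity, and satisfy a generic reachability condition. Their sum may have any number of spurious local maxima. We prove that the distributed stochastic extremum seeking controllers of Li, You and Song, unmodified and with small constant parameters, converge globally in $L^p$ to within $O(\gamma)$ of the source, where $\gamma$ is the excitation amplitude. The cause is the fluctuation discarded by averaging, which persists at spurious maxima and dies out at the source. A sampled-data version converges exactly and almost surely over switching directed graphs, without communication. It does so exponentially fast with exact measurements, and it still converges with noisy ones, which a controller reading only the sum cannot guarantee. Our bounds on these transients are exponential in the inverse gain. Given bounds on the fields, exact measurements and a common starting point, a triggered variant searches a region of radius $R$ in expected time $O(R^m)$ for $m\ge3$ and $O(R^2\log R)$ for $m=2$. Any fixed team of bounded speed needs $\Omega(R^m)$ in the worst case.
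\end{abstract}

\section{Introduction}

This paper addresses the global convergence of distributed controllers that steer a team of vehicles, each with a different sensor, to a source. The setting is that of \citet{li}, whose leading example is an indoor fire. Several places are hottest, several have the highest gas concentration, and only the fire is both. They proposed distributed stochastic extremum seeking (DSES) controllers, which combine consensus with the method of \citet{liu}, and proved convergence in probability on finite horizons for concave quadratic fields. Such fields have no false peaks, so the motivating example remained open. A simulation suggested that the controllers might work more generally.

The first difficulty is that the averaged motion climbs the sum $F$ of the fields and can stop at any local maximum of $F$. Averaging therefore predicts failure. The second is that no vehicle knows the optimal value of its field, so none can recognize the source from its own readings.

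We show that the prediction is wrong in the long run. At a spurious maximum of $F$, the gradients of the fields cancel in the sum but do not vanish individually. Independent excitations turn this disagreement into a fluctuation of the team's position. At the source all gradients vanish, and so does the leading part of the fluctuation. Under Assumptions \ref{as:field} and \ref{as:relay} below, the second of which is generic, this yields two results.

\begin{enumerate}
\item On every strongly connected graph, the DSES controllers with small constant parameters converge globally to an $O(\gamma)$ neighborhood of the source, on the infinite horizon (Theorem \ref{thm:dses}).
\item A sampled-data version, which uses only field readings and relative positions, converges to the source almost surely over uniformly connected switching digraphs (Theorem \ref{thm:exact}). With noisy readings, it succeeds on a pair of problems that no controller reading only $F$ can solve (Corollary \ref{cor:noise}). Separate sensors can thus do more than the centralized sensor they were meant to emulate.
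\end{enumerate}
The transients in these results can be very long. Under quantitative bounds on the fields, we add a triggered excitation whose search time does not depend on the depth of the false peaks. This time has the optimal order in the radius of the region for $m\ge3$, and is within a logarithm of it for $m=2$ (Theorem \ref{thm:time}).

In the literature, extremum seeking overcomes local extrema by large excitations that smooth the field, under conditions on the smoothed field \citep{tan,suttner}. Distributed zeroth-order methods reach stationary points, or global optima under a Polyak--{\L}ojasiewicz inequality \citep{tang,yi}. Distributed annealing \citep{swenson} needs no common peak, but it uses gradients, undirected communication and a cooling schedule, and it converges in probability.

Our mechanism is closely related to optimization with state-dependent noise, from which we take the idea that noise vanishing only at the optimum can give global convergence. \citet{woj} proves almost sure exponential convergence of stochastic gradient descent when the noise scales with the optimality gap and can jump into the optimal basin from anywhere in a sublevel set. \citet{engquist} build such noise from the optimal value, and \citet{km} switch the noise off once a target region is detected. In Theorems \ref{thm:dses} and \ref{thm:exact}, no noise is added for this purpose and no optimal value is known. The excitation is bounded, and to leading order each vehicle's own input only moves it uphill. Our proof pairs a drift inequality with a steering estimate, in the tradition of \citet{mt} and of the large-deviation analysis of constant-step methods \citep{azizian}. To our knowledge, global convergence caused by disagreement between the fields has not been shown before.

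Section \ref{sec:form} formulates the problem. Section \ref{sec:main} gives the controllers and their convergence. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. Two proofs are in the appendices.

\textbf{Notation}: $|\cdot|$ is the Euclidean norm, a prime denotes transposition, $\|X\|_p=(\bE|X|^p)^{1/p}$, and $\rho(x)=\min\{1,|x|\}$. We write $\bE_k,\bP_k$ for conditioning on the past $\cF_k$ at time $k$. Constants $C$ may change from line to line, but do not depend on time, the initial state, or the small parameters $\gamma$ and $\kappa$. A constant $C_*$ may depend on everything except time. Proofs take $z^*=0$ unless stated otherwise.

\section{Problem Formulation}\label{sec:form}

\subsection{The cooperative source seeking problem}

There are $n\ge2$ vehicles in $\bR^m$, $m\ge2$. Vehicle $i$ reads an unknown field $f_i$ at its own position, and $F=\sum_i f_i$. The source $z^*$ is a common peak of the fields.

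\begin{assum}\label{as:field}
Each $f_i$ is $C^2$, with gradient and Hessian bounded in norm by $\ell$. Moreover:

(a) $\nabla f_i(z^*)=0$, each $H_i=-\nabla^2f_i(z^*)$ is positive semi-definite, and $\sum_iH_i$ is positive definite.

(b) $\limsup_{|z|\to\infty}z'\nabla f_i(z)/|z|\le0$ for every $i$, and the same limit for $F$ is strictly negative.
\end{assum}

If $z^*$ maximizes every field, as in the fire example, then (a) only asks that it be a nondegenerate maximum of $F$. A single field may be maximal along a whole ridge. The growth conditions hold for logarithms of finite sums of plumes $\exp(-b\sqrt{1+|z-z_0|^2})$, $b>0$. They exclude quadratic fields, whose gradients are unbounded.

Assumption \ref{as:field} gives $|\nabla f_i(z^*+x)|\le\ell\rho(x)$. Also, for each $\underline\pi\in(0,1]$ there are $\mu>0$ and $0<r\le1\le R$ such that, for all weights $\pi_i\in[\underline\pi,1]$,
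\begin{equation}\label{inward}
x'\sum\nolimits_i\pi_i\nabla f_i(z^*+x)\le-\mu|x|\rho(x)\qquad\text{if } |x|\le r \text{ or } |x|\ge R .
\end{equation}
To see this, write the sum as $\underline\pi\nabla F+\sum_i(\pi_i-\underline\pi)\nabla f_i$. No sign condition is imposed between the two radii.

Call a polygonal path a \emph{relay path} if, on each of its closed segments, some field has a strictly positive derivative in the direction of travel. The field may change from one segment to the next, and $F$ may decrease.

\begin{assum}\label{as:relay}
Every neighborhood of $z^*$ can be reached from every point $z\ne z^*$ by a relay path.
\end{assum}

This is a weak requirement. A \emph{common contour} is a nonempty $C^1$ hypersurface on which all the fields are constant. Let $\cP$ be the finite-dimensional space of functions $|z-z^*|^4\e^{-|z-z^*|^2}Q(z)$, with $Q$ a polynomial of degree at most two.

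\begin{lem}\label{lem:gen}
(i) If the fields have no common contour and no common critical point other than $z^*$, then Assumption \ref{as:relay} holds.

(ii) Under Assumption \ref{as:field}, for almost every $(P_1,P_2)\in\cP^2$, adding $P_1$ to $f_1$ and $P_2$ to $f_2$ gives fields that satisfy both assumptions.

(iii) Let $F$ be any $C^2$ function with bounded gradient and Hessian, finitely many critical points, and $\limsup_{|z|\to\infty} z'\nabla F/|z|<0$. Let $z^*$ be any nondegenerate local maximum of $F$. For almost every $P\in\cP$, the fields $F/n+P,\ F/n-P,\ F/n,\dots,F/n$ satisfy both assumptions. If $z^*$ is the unique global maximizer of $F$ and $P$ is small, it is the unique global maximizer of each field.
\end{lem}

The proof is in Appendix \ref{app:gen}. By (iii), our assumptions place no limit on the number or depth of the spurious maxima of $F$.

\subsection{Networked multi-vehicle systems}

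The vehicles are single integrators $\dot z_i=u_i$. A fixed graph has weights $a_{ij}\ge0$, with $a_{ij}>0$ if $i$ observes $j$, and Laplacian $L$. If it is strongly connected, there is a positive vector $\xi$ with $\xi'L=0$ and $\sum_i\xi_i=1$, and the other eigenvalues of $L$ have positive real parts. For sampled-data control the graph may switch.

\begin{assum}\label{as:graph}
The matrices $W(k)=[w_{ij}(k)]$ are deterministic and row-stochastic. Their diagonal entries and nonzero entries are at least $w_0>0$. The union of the graphs of any $B$ consecutive matrices is strongly connected.
\end{assum}

All entries of a product of $(n-1)B$ consecutive matrices are then at least $\underline\pi=w_0^{(n-1)B}$. Consequently \citep{no}, there are probability vectors $\xi(k)$, and constants $C$ and $\vartheta\in(0,1)$ depending only on $n,w_0,B$, with
\begin{equation}\label{mix}
\xi(k+1)'W(k)=\xi(k)',\quad \xi_i(k)\ge\underline\pi,\quad |W(k-1)\cdots W(j)-1_n\xi(j)'|\le C\vartheta^{2(k-j)} .
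\end{equation}

\subsection{The objective of this work}

All vehicles should approach $z^*$ from any initial state and remain there. They have no gradients, no absolute positions, and no knowledge of the values $f_i(z^*)$.

\section{Global Distributed Stochastic Extremum Seeking}\label{sec:main}

\subsection{The DSES controllers}

Let $s_i=\sin\eta_i$ componentwise, where $\d\eta_i=-\epsilon^{-1}\eta_i\,\d t+g\epsilon^{-1/2}\,\d w_i$ and the $w_i$ are independent $m$-dimensional Brownian motions. The two controllers of \citet{li} have the form
\begin{equation}\label{dses}
\left\{\begin{aligned}
u_i&=\alpha\sum\nolimits_ja_{ij}\big(\varphi(z_j-z_i)+v_j-v_i\big)+\beta c_i(t)s_i\Delta_i+\gamma\,\d s_i/\d t,\\
\dot v_i&=\sum\nolimits_ja_{ij}(z_i-z_j),\qquad \Delta_i=f_i(z_i)-e_i,\qquad \dot e_i=h\Delta_i .
\end{aligned}\right.
\end{equation}
Here $\Delta_i$ is the output of the washout filter, and $\d s_i$ is an It\^o differential. For undirected graphs, $\varphi=c_i=1$. For directed graphs, $c_i(t)=1/(\e^{-Lt})_{ii}$ is produced by their distributed eigenvector estimator. In that case we allow any $\varphi\ge2/\sqrt\alpha$, which includes their choice.

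\subsection{Convergence analysis}

\begin{thm}\label{thm:dses}
Suppose that Assumptions \ref{as:field} and \ref{as:relay} hold and the graph is strongly connected. Fix $\alpha,h,g>0$ and $\varphi$ as above. For every sufficiently small $\beta>0$, and then every sufficiently small $\epsilon>0$, there are $a,K,\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$ and each deterministic initial state, the solution of \eqref{dses} exists for all $t\ge0$ and
\begin{equation}\label{main}
\|z_i(t)-z^*\|_p\le C_*\e^{-\lambda t}+K\gamma,\qquad p=a/\gamma,\quad \lambda=\e^{-K/\gamma}.
\end{equation}
In particular, $\limsup_{t\to\infty}\bP\{|z_i(t)-z^*|>\e K\gamma\}\le\e^{-a/\gamma}$.
\end{thm}

The accuracy has the same order as in the quadratic theory, but it is now global and holds for all time at a fixed $\epsilon$. By Lemma \ref{lem:gen}(iii), the limit is not determined by $F$. An arbitrarily small transfer between two fields $F/n$ can make any chosen nondegenerate local maximum the limit. The controller therefore seeks the common peak. It maximizes $F$ in the fire example, but it does not maximize arbitrary nonconcave sums.

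The proof rests on a lemma about the motion of the team's center. It covers two kinds of excitation.
\begin{itemize}
\item[(E1)] With $s_i(t)$ as above, $S_i(k)=\int_k^{k+1}s_is_i'\,\d t$, $\omega_k=\max_{i}\max_{0\le u\le1}|\int_k^{k+u}s_i\,\d t|$, and $Y_k=1+\epsilon|\eta(k)|^2$. We set $\pi_i(k)=\underline\pi=1$.
\item[(E2)] The $s_i(k)$ are independent, uniform on the unit ball, and independent of $\cF_k$. Here $S_i(k)=\pi_i(k)s_i(k)s_i(k)'$ with deterministic $\pi_i(k)\in[\underline\pi,1]$, and $\omega_k=0$, $Y_k=1$.
\end{itemize}

\begin{lem}\label{lem:key}
Suppose that Assumptions \ref{as:field} and \ref{as:relay} hold with $z^*=0$, and fix $C_0$. In case (E1), also fix a sufficiently small $\epsilon$. There are $a,K,\bar\delta,\kappa_0>0$ with the following property. Let $\kappa\in(0,\kappa_0]$, and let $\delta_k\in(0,\bar\delta]$ be deterministic and nonincreasing. Let $X_k$ be adapted, with $X_{k_0}$ bounded and, for $k\ge k_0$,
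\begin{equation}\label{rec}
\Big|X_{k+1}-X_k-\kappa\sum\nolimits_iS_i(k)\nabla f_i(X_k)\Big|\le C_0\kappa\big[(\omega_k+\kappa)\rho(X_k)+\delta_k\big].
\end{equation}
Then $p=a/\kappa\ge3$, and with $\lambda=\e^{-K/\kappa}$,
\[
\|X_k\|_p\le C_*\e^{-\lambda k}+K\delta_{\lfloor k/2\rfloor},\qquad k\ge2k_0 .
\]
\end{lem}

\emph{Proof of Lemma \ref{lem:key}}: The proof has three steps. Both leaving the source and returning to it are exponentially unlikely on the scale $1/\kappa$. We show that the exponent for leaving has an extra factor $\log(1/\delta_k)$.

\medskip\noindent\emph{Step 1: A drift inequality.}
Define
\[
\psi(x)=\log|x|+|x|,\qquad U_k=\e^{p\psi(X_k)}Y_k,\qquad \cA_k=\{r<|X_k|<R,\ Y_k\le8\},
\]
with $U_k=0$ if $X_k=0$. We choose $a,K_2>0$ and $\lambda_0\in[7/8,1)$, independent of $\kappa$, such that
\begin{equation}\label{drift}
\bE_kU_{k+1}\le\lambda_0U_k+b_kY_k+3(R\e^R)^p\,1_{\cA_k},\qquad b_k=2(K_2\delta_k)^p .
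\end{equation}

We first record the means of the excitation. In case (E2), $\bE_kS_i(k)=\nu\pi_i(k)I$ with $\nu=1/(m+2)$. In case (E1), let $\nu=(1-\e^{-g^2})/2$. Then, uniformly on $\{Y_k\le8\}$,
\begin{equation}\label{mean}
\bE_kS_i(k)\to\nu I,\qquad \bE_k\omega_k\to0\qquad\text{as }\epsilon\to0 .
\end{equation}
For a stationary $\eta$, the first relation is exact and the second follows from the ergodic theorem. Couple $\eta$ after time $k$ to a stationary solution with the same Brownian motion. Their difference decays like $\e^{-(t-k)/\epsilon}$, and $|\eta(k)|^2\le7/\epsilon$. Its integral over $[k,k+1]$ therefore has mean $O(\sqrt\epsilon)$, which proves \eqref{mean}.

Let $K_1\ge1$ and $\bar\delta\le1/K_1$. Suppose first that $\rho(X_k)\ge K_1\delta_k$. Then \eqref{rec} gives $|X_{k+1}-X_k|\le C\kappa\rho(X_k)$. The vector $\nabla\psi(x)$ is radial, with length between $1/\rho(x)$ and $2/\rho(x)$, and $|\nabla^2\psi|\le C/\rho^2$. For small $\kappa$, the variable $D_k=[\psi(X_{k+1})-\psi(X_k)]/\kappa$ thus satisfies
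\[
|D_k|\le C_1,\qquad \Big|D_k-\nabla\psi(X_k)'\sum\nolimits_iS_i(k)\nabla f_i(X_k)\Big|\le C_1(\omega_k+\kappa+1/K_1).
\]
Here $C_1$ is independent of $K_1$ and $\epsilon$, and we may assume $C_1\ge\mu_1:=\nu\mu/2$. Fix $K_1$ large, and take $\kappa$ and $\epsilon$ small. By \eqref{inward} and \eqref{mean}, $\bE_kD_k\le-\mu_1$ whenever $Y_k\le8$ and $|X_k|\notin(r,R)$.

Set $a=\mu_1/(2C_1^2)$ and $\lambda_0=1-a\mu_1/4$. Then $|aD_k|\le1/2$, so $\e^{aD_k}\le2$. On the event just described, $\e^u\le1+u+u^2$ gives $\bE_k\e^{aD_k}\le1-a\mu_1/2$. For small $\epsilon$,
\[
\bE_k(Y_{k+1}-1)\le\e^{-2/\epsilon}Y_k+\epsilon nmg^2/2\le(a\mu_1/8)Y_k
\]
in case (E1), and the left side is zero in case (E2). Hence
\[
\bE_k[\e^{aD_k}Y_{k+1}]\le\bE_k\e^{aD_k}+(a\mu_1/4)Y_k .
\]
The right side is at most $\lambda_0Y_k$ if $Y_k\le8$ and $|X_k|\notin(r,R)$. It is at most $2+Y_k/8\le\lambda_0Y_k$ if $Y_k>8$. On $\cA_k$ it is at most $3$. This proves \eqref{drift} in the first case.

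If instead $\rho(X_k)<K_1\delta_k$, then $|X_{k+1}|\le2K_1\delta_k\le2$. So $\bE_kU_{k+1}\le b_kY_k$ with $K_2=2\e^2K_1$, and \eqref{drift} holds again. This step used neither Assumption \ref{as:relay} nor the value of $R$ in choosing its constants.

\medskip\noindent\emph{Step 2: Steering along a relay path.}
We show that there are $N\le C/\kappa$ and $q\ge\e^{-C/\kappa}$ such that
\begin{equation}\label{steer}
\bP_k\{U_{k+N}\le r^p/2\}\ge q\qquad\text{on }\cA_k .
\end{equation}
Let $c_0=\min\{\underline\pi,1/8\}$. A \emph{command} is a tuple $(\bar S_1,\dots,\bar S_n)$ that is either zero or has one nonzero entry $\bar S_i=c_0dd'$, with $|d|=1$. Consider
\begin{equation}\label{ode}
\dot x=\sum\nolimits_i\bar S_i(t)\nabla f_i(x).
\end{equation}
Suppose that a segment has direction $d$ and $f_i$ has positive derivative along it. Then the command $\bar S_i=c_0dd'$ moves the solution along that segment in finite time. By Assumption \ref{as:relay}, each point with $r\le|x|\le R$ is steered into $\{|x|<r/8\}$ by a piecewise constant schedule of commands. The same schedule works for nearby points, so finitely many schedules suffice. Pad them with zero commands to a common duration $T_0$, and let $N=\lceil T_0/\kappa\rceil$.

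On $\cA_k$, select a schedule for $X_k$. Suppose that, for $0\le j<N$,
\begin{equation}\label{good}
\max_i|S_i(k+j)-\bar S_i(j\kappa)|<\varsigma,\qquad\omega_{k+j}<\varsigma,\qquad Y_{k+j+1}<8 .
\end{equation}
Then \eqref{rec} is an Euler scheme for \eqref{ode} with an error $O(\kappa(\varsigma+\kappa+\bar\delta))$ per step. By Gronwall's inequality, $|X_{k+N}|\le r/4$ once $\varsigma,\kappa_0,\bar\delta$ are fixed small enough. It follows that $U_{k+N}\le8(r\e^{1/4}/4)^p\le r^p/2$, since $p\ge3$.

It remains to show that, given the past and $Y_{k+j}\le8$, the event \eqref{good} has probability at least some $q_0>0$ independent of $\kappa$. Then $q=q_0^N$ will do. In case (E2), it suffices that $s_i$ be near $(c_0/\pi_i)^{1/2}d$ and the other excitations near zero.

In case (E1), \eqref{good} defines an open set of paths of $\eta$ on a unit interval. For every initial value, this set contains a path that moves very quickly onto
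\[
\eta_i(t)=\arcsin\big(\sqrt{2c_0}\,d\sin2\pi Jt\big),\qquad\eta_l(t)=0\quad(l\ne i),
\]
where $J$ is a large integer. For the zero command, take $\eta=0$ instead. The Ornstein--Uhlenbeck law has full support among continuous paths with the given initial value, so the probability is positive. It is also lower semicontinuous in that value. Since $\{Y\le8\}$ is compact and only finitely many commands occur, $q_0>0$.

\medskip\noindent\emph{Step 3: A Lyapunov sequence.}
We have $\bE Y_{k+1}\le1+\bE Y_k/16$, and the increments of $X_k$ are bounded. After discarding finitely many steps, we may assume $\bE Y_k\le2$ and $\bE U_k<\infty$.

Let $M_k=\min\{U_k,r^p\}$. On $\cA_k$ we have $M_k=r^p$. Always,
\[
\bE_kM_{k+1}\le M_k+b_kY_k .
\]
This is trivial if $U_k\ge r^p$, and otherwise it follows from \eqref{drift}. Iterating it off $\cA_k$ and using \eqref{steer} on $\cA_k$ gives
\[
\bE M_{k+N}\le\bE M_k+2Nb_k-\tfrac12qr^p\,\bP(\cA_k).
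\]
Define
\[
A=\frac{6(R\e^R)^p}{qr^p},\qquad\Lambda=1+AN,\qquad Z_k=\bE U_k+A\sum_{j=0}^{N-1}\bE M_{k+j}.
\]
The terms containing $\bP(\cA_k)$ cancel, and we obtain
\[
Z_{k+1}-Z_k\le-(1-\lambda_0)\bE U_k+2\Lambda b_k,\qquad Z_k\le\Lambda(\bE U_k+2Nb_k).
\]
As $N\le\Lambda$, this yields $Z_{k+1}\le[1-(1-\lambda_0)/\Lambda]Z_k+4\Lambda b_k$. Therefore
\[
\bE|X_k|^p\le Z_k\le C_*\e^{-(1-\lambda_0)k/(2\Lambda)}+\frac{8\Lambda^2}{1-\lambda_0}(K_2\delta_{\lfloor k/2\rfloor})^p .
\]
Finally, $\Lambda\le\e^{C/\kappa}$ and $p=a/\kappa$, so $\Lambda^{2/p}$ is bounded independently of $\kappa$. Taking $p$th roots proves the lemma. \qed

\medskip
\emph{Proof of Theorem \ref{thm:dses}}: We reduce \eqref{dses} to \eqref{rec} by estimates that hold for every excitation path. Their constants are independent of $\epsilon$ and of $\beta\le1$. Put
\[
x_i=z_i-\gamma s_i,\quad\bar x=\sum\nolimits_i\xi_ix_i,\quad\theta_i=f_i(x_i)-e_i,\quad G_i=f_i(x_i+\gamma s_i)-f_i(x_i).
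\]
Then $\Delta_i=\theta_i+G_i$ and $|G_i|\le C\gamma$. The gains $c_i(t)$ are bounded, and $\xi_ic_i(t)\to c_\infty$. Here $c_\infty=1/n$ in the undirected case and $c_\infty=1$ in the directed case. In the variables $(x,v,e)$, the closed loop is an ordinary differential equation with linear growth, so its solution is global.

Let $y$ collect the vectors $x_i-\bar x$ and $v_i-\sum_j\xi_jv_j$. Then
\begin{equation}\label{fast}
\dot y=\mathcal My+O(\gamma+\beta|\theta|),\qquad|\dot x|\le C(|y|+\gamma+\beta|\theta|),\qquad\dot\theta_i=-h\theta_i-hG_i+\nabla f_i(x_i)'\dot x_i .
\end{equation}
The eigenvalues of $\mathcal M$ are products of a nonzero eigenvalue of $L$ and a root of $\zeta^2+\alpha\varphi\zeta+\alpha$. In the undirected case, the former are positive and the latter have negative real parts. In the directed case, the roots are real and negative. So $\mathcal M$ is Hurwitz. In a suitable norm $|\cdot|_*$, and for some $c>0$, the upper derivatives satisfy
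\[
\tfrac{\d}{\d t}|y|_*\le-c|y|_*+C(\gamma+\beta|\theta|),\qquad\tfrac{\d}{\d t}|\theta|\le-(h-C\beta)|\theta|+C(|y|_*+\gamma).
\]
For small $\beta$, the sum $|\theta|+(2C/c)|y|_*$ decays exponentially up to $O(\gamma)$. After a deterministic time, $|y|+|\theta|+|\dot x|\le C\gamma$.

From then on, $|\nabla f_i(x_i)|\le C(\rho(\bar x)+\gamma)$ and $|G_i|\le C\gamma(\rho(\bar x)+\gamma)$. Thus $\dot\theta_i=-h\theta_i+O(\gamma(\rho(\bar x)+\gamma))$. Also, $\rho(\bar x(u))\le\rho(\bar x(t))+C\gamma|t-u|$. By variation of constants, after a later deterministic time,
\begin{equation}\label{theta}
|\theta|+|\dot\theta|\le C\gamma(\rho(\bar x)+\gamma),\qquad|\xi_ic_i-c_\infty|\le\gamma .
\end{equation}
Since $\xi'L=0$, we then have
\[
\dot{\bar x}=\beta c_\infty\sum\nolimits_i\big(s_i\theta_i+\gamma s_is_i'\nabla f_i(\bar x)\big)+O(\beta\gamma^2).
\]
Let $X_k=\bar x(k)$. Integration by parts and \eqref{theta} give $|\int_k^{k+1}s_i\theta_i\,\d t|\le C\gamma\omega_k(\rho(X_k)+\gamma)$. Hence \eqref{rec} holds in case (E1), with $\kappa=\beta c_\infty\gamma$ and $\delta_k=\gamma$.

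At these times $|z_i(t)-X_{\lfloor t\rfloor}|\le C\gamma$, and on bounded time intervals the positions have deterministic bounds. Lemma \ref{lem:key} gives \eqref{main} after renaming constants. The last claim is Markov's inequality. \qed

\subsection{Exact convergence over switching directed graphs}

Since all gradients vanish at the source, their weights do not matter. The integrator and the eigenvector estimate can therefore be dropped, and with them all communication.

In period $k$, vehicle $i$ is at $x_i(k)$ and measures the relative positions of its neighbors. It makes a round trip to $x_i(k)+\gamma_ks_i(k)$, with $s_i(k)$ as in (E2). It then moves according to
\begin{equation}\label{disc}
\left\{\begin{aligned}
x_i(k+1)&=x_i(k)+\sum\nolimits_jw_{ij}(k)\big(x_j(k)-x_i(k)\big)+\beta\big(s_i(k)\Delta_i(k)+d_i(k)\big),\\
\Delta_i(k)&=\big[f_i(x_i(k)+\gamma_ks_i(k))-f_i(x_i(k))\big]/\gamma_k .
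\end{aligned}\right.
\end{equation}
The term $d_i(k)$ represents errors. It may depend on the past and on the current probes, but not on later ones.

\begin{thm}\label{thm:exact}
Under Assumptions \ref{as:field}--\ref{as:graph}, there are $a,K,\bar\delta,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, $0<\gamma_k\le\delta_k\le\bar\delta$ and $|d_i(k)|\le\delta_k$, where $\delta_k$ is deterministic and nonincreasing. Then, from every initial state,
\[
\|x_i(k)-z^*\|_p\le C_*\e^{-\lambda k}+K\delta_{\lfloor k/4\rfloor},\qquad p=a/\beta\ge3,
\]
for some $\lambda>0$. If $\sum_k\delta_k^p<\infty$, all vehicles converge to $z^*$ almost surely. If $\delta_k$ decays geometrically, they almost surely do so exponentially fast.
\end{thm}

The gain $\beta$ is constant and does not depend on the desired accuracy. The theorem also shows that the peaks need not coincide exactly. If the true gradients differ from those of our fields by at most $\delta\le\bar\delta$, the difference can be included in $d_i(k)$. With $\gamma_k\le\delta$, the limiting error is at most $K\delta$.

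\emph{Proof of Theorem \ref{thm:exact}}: Let $u_i(k)=\beta(s_i(k)\Delta_i(k)+d_i(k))$, $X_k=\sum_i\xi_i(k)x_i(k)$ and $y_k=\max_i|x_i(k)-X_k|$. By \eqref{mix},
\begin{equation}\label{dis}
X_{k+1}=X_k+\sum\nolimits_i\xi_i(k+1)u_i(k),\qquad y_k\le C\Big(\vartheta^{2k}y_0+\sum\nolimits_{j<k}\vartheta^{2(k-j)}|u(j)|\Big).
\end{equation}
Define $\bar u_k=\max_{j\le k}\vartheta^{k-j}|u(j)|$ and $\hat\delta_k=\vartheta^ky_0+\max_{j\le k}\vartheta^{k-j}\delta_j$. For $j\le k$, \eqref{dis} gives
\[
y_j+|X_j-X_k|\le C\vartheta^{j-k}(\bar u_k+\vartheta^ky_0).
\]
Also, $|u(j)|\le C\beta(\rho(X_j)+y_j+\delta_j)$. Multiplying by $\vartheta^{k-j}$ and maximizing over $j$ yields $\bar u_k\le C\beta(\rho(X_k)+\bar u_k+\hat\delta_k)$. For small $\beta$, we conclude that
\begin{equation}\label{yk}
y_k\le C\big(\beta\rho(X_k)+\hat\delta_k\big).
\end{equation}

Now $\Delta_i(k)=s_i(k)'\nabla f_i(X_k)+O(y_k+\gamma_k)$. So \eqref{rec} holds in case (E2), with $\kappa=\beta$, $\pi_i(k)=\xi_i(k+1)$, and $\hat\delta_k$ in place of $\delta_k$. The sequence $\hat\delta_k$ is nonincreasing and at most $\delta_{\lfloor k/2\rfloor}+(1+y_0)\vartheta^{k/2}$. If $\bar\delta$ is half the constant in Lemma \ref{lem:key}, that lemma applies from some time on. Together with \eqref{yk}, it gives the moment bound. The almost sure claims follow from Markov's inequality and the Borel--Cantelli lemma. \qed

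\begin{cor}\label{cor:noise}
Suppose that field readings are corrupted by independent standard Gaussian noise.

(i) Under Assumptions \ref{as:field}--\ref{as:graph}, use \eqref{disc} with $\beta\le\beta_0$ and $\gamma_k=\bar\delta/(k+1)$. In period $k$, average $(k+1)^6$ readings at each of the two points. Then all vehicles converge to $z^*$ almost surely.

(ii) There are two tuples of fields that satisfy Assumptions \ref{as:field} and \ref{as:relay}, in each of which the source is the unique global maximizer of every field, with the following property. No controller whose vehicles read only $F$, finitely often in finite time, converges almost surely to the source for both. This holds even with absolute positions, unlimited communication and knowledge of the two tuples.
\end{cor}

By (i), a single controller with separate sensors succeeds on both tuples of (ii).

\emph{Proof}: (i) The error in $\Delta_i(k)$ has variance $O(k^{-4})$, so it exceeds $\delta_k=\gamma_k$ with probability $O(k^{-2})$. If the errors are clipped at $\delta_k$ from time $k_1$ on, Theorem \ref{thm:exact} gives almost sure convergence. The probability that clipping changes anything tends to zero as $k_1\to\infty$.

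(ii) We use the change of measure of \citet{lai}. Let $F=-\sqrt{1+|z|^2}$ and $|\tilde z|=3$. Modify $F$ inside the unit ball around $\tilde z$ to obtain a Morse function $\tilde F$ with unique global maximizer $\tilde z$. Split both functions by Lemma \ref{lem:gen}(iii).

Suppose that a controller converges to $0$ almost surely under $F$. For some $k$, there is then positive probability that it converges to $0$ and takes no reading in that ball after its first $k$ readings. The laws of the first $k$ readings under $F$ and $\tilde F$ are equivalent. Afterwards, the two runs can be coupled to agree until a reading is taken in the ball. So the same event has positive probability under $\tilde F$, whose source is $\tilde z$. \qed

\subsection{The search time}

The results above rely on rare fluctuations. To speed up the search, we amplify the fluctuation wherever a vehicle senses a slope. Take $d_i=0$ and add to the update in \eqref{disc} the term
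\begin{equation}\label{kick}
\sigma\,1_{\{|\Delta_i(k)|>\tau\}}\,o_i(k),
\end{equation}
where the $o_i(k)$ are independent of everything else and uniform on the unit sphere.

Fix $\ell,\mu>0$, $r\in(0,1]$ and the constants $n,w_0,B$ of Assumption \ref{as:graph}. For $R\ge2$, let $\mathfrak F(R)$ be the class of tuples of $C^2$ fields with gradients and Hessians bounded by $\ell$ such that all $\nabla f_i(z^*)=0$, \eqref{inward} holds, and
\begin{equation}\label{frus}
\max\nolimits_i|\nabla f_i(z)|\ge\mu\qquad\text{for }|z-z^*|\ge r .
\end{equation}
Assumption \ref{as:relay} is not required. Each period takes unit time.

\begin{thm}\label{thm:time}
(i) Under Assumption \ref{as:graph}, there are $\sigma,\tau,c,c',C>0$, independent of $R$, with the following property. Use \eqref{disc} and \eqref{kick} with $\beta=c/R$ and $\gamma_k=\sigma\vartheta^k$. Let the fields belong to $\mathfrak F(R)$, and let the vehicles start from a common point within distance $R$ of $z^*$. Then their speeds are at most $C$, and there is a random time $T$ with
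\[
|x_i(k)-z^*|\le r\e^{-c'(k-T)/R}\quad(k\ge T),\qquad
\bE T\le\begin{cases}CR^m,&m\ge3,\\ CR^2\log R,&m=2.\end{cases}
\]

(ii) For suitable $\ell,\mu,r$ and every $V$, there is $c''>0$ such that the following holds for all large $R$. Take any controller whose vehicles start at the origin and have speed at most $V$, even with absolute positions and unlimited communication. For some tuple in $\mathfrak F(R)$ with $|z^*|\le R$, the expected time until a vehicle comes within distance $r$ of $z^*$ is at least $c''R^m$.
\end{thm}

The proof is in Appendix \ref{app:time}. The class allows spurious maxima of $F$ whose depth is of order $R$, and the bound in (i) is polynomial nonetheless.

\section{An Illustrative Example}\label{sec:ex}

Let $n=m=2$, $z=(x,y)$, and
\[
f_1=-\sqrt{1+(y-u(x))^2},\quad f_2=-\sqrt{1+(y+u(x))^2},\quad u(x)=x\big(1-0.9\,\e^{-(x-3)^2}\big).
\]
The fields are maximal along the ridges $y=u(x)$ and $y=-u(x)$, and they have no other critical points. The ridges cross only at the origin, so neither vehicle can locate the source alone.

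For fixed $x$, the sum $F$ is maximal at $y=0$, where it equals $-2\sqrt{1+u(x)^2}$. Since $0<u(3)<\min\{u(2),u(4)\}$, the ridges nearly meet near $x=3$. There $F$ has a strict spurious local maximum, which traps its gradient flow.

Both $H_i$ have rank one, and their sum is positive definite. The functions $u-x$ and $u-x\,\d u/\d x$ are bounded. So $z'\nabla f_1\le-|y-x|+C$ and $z'\nabla f_2\le-|y+x|+C$, and Assumption \ref{as:field} holds. On a connected common contour, both $y$ and $u(x)$ would be constant, which is impossible for a curve. Lemma \ref{lem:gen}(i) gives Assumption \ref{as:relay}. Theorems \ref{thm:dses} and \ref{thm:exact} therefore bring the vehicles to the origin even if both start at the false peak.

\section{Conclusion}\label{sec:con}

We have shown that independent stochastic excitation makes cooperative source seeking global for generic multimodal fields with a common peak, under the growth conditions of Assumption \ref{as:field}. This holds for the original DSES controllers up to an $O(\gamma)$ error, and exactly for a sampled-data version without communication. A triggered variant attains the optimal order of search time for $m\ge3$. The logarithmic gap in the plane and the sharp transient of the unmodified controllers remain open. Our results do not cover fields that are far from having a common peak.

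\appendix
\section{Proof of Lemma \ref{lem:gen}}\label{app:gen}

(i) Fix $x\ne0$, and let $\mathcal U$ be the set of endpoints of relay paths from $x$ with at least one segment. It is nonempty because some $\nabla f_i(x)\ne0$. It is open because the last endpoint can be perturbed.

Suppose that $z\in\partial\mathcal U$ and $z\ne0$, and pick $i$ with $\nabla f_i(z)\ne0$. Take coordinates on a neighborhood $\mathcal N$ of $z$ in which $\mathcal N$ is an open cube and $f_i$ is the first coordinate. If $y,\tilde y\in\mathcal N$ and $f_i(y)<f_i(\tilde y)$, then $f_i$ has positive derivative along the coordinate segment from $y$ to $\tilde y$. A fine polygon inscribed in this curve is a relay path. Since $\mathcal U$ is open and $z\in\partial\mathcal U$, it follows that
\[
\mathcal U\cap\mathcal N=\{y\in\mathcal N:f_i(y)>f_i(z)\}.
\]
Thus $\Sigma=\partial\mathcal U\cap\mathcal N$ is a connected $C^1$ hypersurface.

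The same argument applies to any $f_j$ at any point of $\Sigma$ where $\nabla f_j\ne0$. It shows that $f_j$ is constant on $\Sigma$ near that point. So the tangential derivative of every $f_j$ vanishes throughout $\Sigma$, and $\Sigma$ is a common contour. This contradiction gives $\partial\mathcal U\subseteq\{0\}$. As $\bR^m\setminus\{0\}$ is connected, $\mathcal U$ contains it.

(ii) Adding elements of $\cP$ preserves Assumption \ref{as:field}. We use the following fact. A $C^1$ family of affine subspaces, with fewer parameters than their codimension, covers a Lebesgue null set.

For $z\ne0$, the map $P\mapsto\nabla P(z)$ is onto. A common critical point at $z$ therefore imposes $2m$ independent affine conditions on $(P_1,P_2)$, with only the $m$ parameters $z$. Almost every pair has no common critical point other than $0$.

Next, fix $C^2$ functions $G$ and $\tilde G$. We claim that, for almost every $P$, the functions $G$ and $\tilde G+P$ are not both constant on any hypersurface through a regular point $z\ne0$ of $G$. Cover these regular points by countably many charts $\chi(t,u)$, $u\in\bR^{m-1}$, that avoid $0$ and satisfy $G(\chi(t,u))=t$. Near $z$, such a hypersurface is open in a level set of $G$. It thus contains $\chi(t,u_l)$, $l=1,2,3$, for some $t$ and distinct rational $u_l$. Quadratic polynomials interpolate at any three distinct points. Equality of $\tilde G+P$ at these points is therefore a pair of independent affine conditions, with the single parameter $t$. A countable union proves the claim.

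Apply the claim to the two perturbed fields in both orders, and use Fubini's theorem. Any common contour contains a nonzero point, which is regular for one of them. So almost every pair has no common contour, and (i) applies.

(iii) Assumption \ref{as:field} is immediate. A common critical point is critical for both $F$ and $P$. Each of the finitely many nonzero critical points of $F$ excludes only a proper subspace of $\cP$. On a common contour both $F$ and $P$ are constant, which the claim excludes with $G=F$ and $\tilde G=0$. So (i) applies. If $0$ is the unique global maximizer, then $F(0)-F\ge c\rho^2$ for some $c>0$. A small $P$ satisfies $|P|\le c\rho^2/(2n)$, which gives the last statement. \qed

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

We keep $X_k$ and $y_k$ from the proof of Theorem \ref{thm:exact}. Let $r_0=\min\{r/4,\mu/(10\ell)\}$ and $\tau=3\ell r_0$. We choose $\sigma$ small, and then $c\le\sigma$ small, both independently of $R$. By \eqref{dis}, with \eqref{kick} included in the input, $y_k\le C\sigma\le r_0$ at all times. In particular, the speeds are bounded.

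Write $X_{k+1}-X_k=G_k+\zeta_k$, where $\zeta_k$ comes from \eqref{kick}. Then $|G_k|\le\ell\beta$ and $|\zeta_k|\le\sigma$. Given $\cF_k$ and the current probes, $\zeta_k$ is rotation invariant. There are $c_1,c_2>0$, independent of $\sigma,c,R$, such that:
\begin{itemize}
\item[(a)] If $|X_k|\le r_0$, then every $|\Delta_i(k)|\le3\ell r_0$, so \eqref{kick} vanishes.
\item[(b)] If $|X_k|\ge r$, then $\bE_k|\zeta_k|^2\ge c_1\sigma^2$. Indeed, by \eqref{frus}, some $|s_i(k)'\nabla f_i(X_k)|$ exceeds $\mu/2\ge5\ell r_0$ with probability bounded below. On this event $|\Delta_i(k)|>\tau$.
\item[(c)] If $r_0/2\le|X_k|\le r$ or $|X_k|\ge R$, then $\bE_kG_k'X_k/|X_k|\le-c_2\beta$. This follows from \eqref{inward}.
\end{itemize}

\emph{Step 1: Hitting the ball of radius $r_0/2$.}
For a constant $A$ chosen below, define
\[
\chi(t)=(R/t)^{m-1}\e^{-t/R},\qquad\Phi(x)=\int_{r_0/4}^{|x|}R\big(1+A\chi(t)\big)\,\d t .
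\]
At radius $t\ge r_0/4$,
\[
\operatorname{tr}\nabla^2\Phi=(m-1)R/t-A\chi(t),\qquad|\nabla^2\Phi|\le C|\nabla\Phi|,
\]
with $C$ independent of $A$ and $R$. Let $t=|X_k|>r_0/2$. One step stays outside radius $r_0/4$ and changes $\chi$ by a factor of at most two.

By Taylor's formula, the conditional mean of $\Phi(X_k+G_k)-\Phi(X_k)$ is at most $2\ell c(1+A\chi(t))$. In the zones of (c), it is at most $-c_2c/2$. By the spherical mean value inequality, adding $\zeta_k$ contributes at most $\bE_k|\zeta_k|^2/(2m)$ times the supremum of $\operatorname{tr}\nabla^2\Phi$ within one step of $X_k$.

Take $c\le c_1\sigma^2/(64m\ell)$ and $M\ge\max\{1,4\sigma^2/(c_2c)\}$. Choose $A$ so that $A\chi(t)\ge\max\{1,2(m-1)R/t\}$ for $t\le2MR$. This choice is independent of $R$, because the inequality involves only $t/R$ and $m\ge2$. The contribution of $\zeta_k$ is then at most $-\bE_k|\zeta_k|^2A\chi(t)/(8m)$ for $t\le MR$, and at most $\sigma^2/M$ for $t\ge MR$.

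In the zones of (c), the total mean increment of $\Phi$ is therefore at most $-c_2c/4$. For $r\le t\le R$, (b) bounds it by
\[
-A\chi(t)\big[c_1\sigma^2/(8m)-4\ell c\big]\le-c_1\sigma^2/(16m).
\]
By optional stopping, the expected time to reach $|X_k|\le r_0/2$ from $|X_k|\le R$ is at most
\[
C\Big(R^2+R^m\int_{r_0/4}^Rt^{1-m}\,\d t\Big).
\]
This is $O(R^m)$ for $m\ge3$ and $O(R^2\log R)$ for $m=2$.

\emph{Step 2: Capture.}
Begin an attempt at a hitting time $k_1$ from Step 1. Let $a,\lambda_0,U_k$ be as in Step 1 of Lemma \ref{lem:key}, with $p=a/\beta$. The attempt fails at the first $J\ge1$ with $|X_{k_1+J}|^p>r_0^p\lambda_0^{J/2}$. Until then, (a) shows that \eqref{kick} is inactive.

Restart the proof of Theorem \ref{thm:exact} at $k_1$. It gives \eqref{rec} and \eqref{yk} with $\hat\delta_j\le C\sigma\vartheta^j$, where $j$ counts steps from $k_1$. Hence \eqref{drift} holds before failure, without its last term and with $b_j\le2(C\sigma\vartheta^j)^p$. Also $U_{k_1}\le(2r_0/3)^p$. For small $\sigma$ and $c$, we have $C\sigma\le2r_0/3$ and $\vartheta^p\le1/2$. Conditionally on $\cF_{k_1}$, iteration and Markov's inequality give
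\[
\bE[U_{k_1+j};J\ge j]\le C(2r_0/3)^p\lambda_0^j,\qquad\bP\{J=j\}\le C(2/3)^p\lambda_0^{j/2}.
\]
Since $p\ge a/c$, a small $c$ ensures that $\bP\{J<\infty\}\le1/2$ and $\bE[J;J<\infty]\le1$. After a failure, $|X_k|\le R$ and Step 1 applies again.

Let $T$ be the start of the first successful attempt. The expected number of attempts is at most two, which gives the bound on $\bE T$. For $k\ge T$, we have $|X_k|\le r_0\lambda_0^{(k-T)/(2p)}$. Together with \eqref{yk}, this proves (i).

\emph{Step 3: The lower bound.}
For an integer $N$, let $b=2\pi N+\pi/2$. Define the $C^2$ function $\phi(t)=\cos t$ for $|t|\le b$ and $\phi(t)=b-|t|$ otherwise. With $t_1=0$ and $t_i=\pi/2$ for $i\ge2$, consider the background fields
\[
g_i(z)=\sum\nolimits_{l=1}^m\phi\big(z^{(l)}-t_i\big),
\]
where $z^{(l)}$ is the $l$th coordinate. They satisfy $|\nabla g_1|^2+|\nabla g_2|^2\ge1$ everywhere.

Choose smooth $\phi_1,\phi_2$, supported in the open unit ball, such that the functions $\sum_l\cos(z^{(l)}-t_i)+\phi_i(z)$, $i=1,2$, are Morse, have their unique global maximum at $0$, and share no other critical point. To do so, raise a peak at $0$, perturb to Morse functions, and displace any other shared critical point of the second function. Put $\phi_i=\phi_2$ for $i>2$.

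For $z^*\in2\pi\{1-N,\dots,N-1\}^m$, let $f_i=g_i+\phi_i(\cdot-z^*)$. These fields are the same near $z^*$ for all choices of $N$ and $z^*$. They also satisfy $(z-z^*)'\nabla f_i(z)\le-|z-z^*|+CN$. They therefore belong to $\mathfrak F(R)$, with fixed $\ell,\mu,r$ and $|z^*|\le R$, when $N=\lfloor R/C'\rfloor$ for a large constant $C'$.

Until a vehicle enters the closed unit ball around $z^*$, the run coincides with the run on the background fields. The $(2N-1)^m$ candidate balls are more than one unit apart. By time $t$, the background run enters at most $n(1+Vt)$ of them. For a uniformly random $z^*$, the ball is thus found by time $t$ with probability at most $n(1+Vt)/(2N-1)^m$. Since $r\le1$, this proves (ii). \qed

\end{document}
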